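# Energy dissipation and convergence of RSAV and AdaGrad algorithms at arbitrary step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar auxiliary variable (SAV) algorithms dissipate a modified energy for every step size. We ask whether their bounded iterates then converge when the objective is real analytic, as trajectories of the gradient flow do. The answer is no. We give an explicit polynomial in ten variables and an open set of starting points from which the gradients are square summable, yet the iterates wind forever around a circle of critical points. The example applies to SAV, its relaxed and element-wise versions, AdaGrad, and gradient descent. We also locate the obstruction. Unless a learning rate tends to zero, a bounded sequence of SAV-type or AdaGrad iterates converges whenever one of its cluster points is off the edge of stability, is of Morse–Bott type, or has Hessian nullity at most two. No bound on the step size and no decrease of the objective are assumed.

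## 1. Introduction

Many algorithms for the unconstrained problem
$$\min_{x\in\mathbb R^m} f(x)\tag{1.1}$$
are discretizations of the gradient flow
$$\frac{dx}{dt}=-\nabla f(x).\tag{1.2}$$
The flow dissipates the energy $f$. When $f$ is real analytic, a theorem of Łojasiewicz [12] says more: every bounded trajectory converges to a single point. This matters when critical points are not isolated, as in overparametrized models.

Łojasiewicz's theorem carries over to descent methods [1, 2] and to the backward Euler scheme [13]. These results rest on a sufficient decrease of $f$ at every step. For an explicit method, that requires a line search or a restriction on the step size.

The SAV approach [18] and its relaxed form, RSAV [9], remove the restriction by dissipating a modified energy. They have led to the optimizers AEGD [10] and RSAV [11], and to the element-wise algorithm E-RSAV of Zhang, Zhang, Shen and Lin [21]. AdaGrad [7] is stable for every step size in a similar sense. The natural question is whether this unconditional stability gives unconditional convergence.

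Theorems 3.2 and 3.3 of [21] assert that it does, for every $L$-smooth $f$. Their proofs infer convergence from $\sum\|x^{n+1}-x^n\|^2<\infty$, which is not sufficient. Some hypothesis beyond smoothness is to be expected, because even (1.2) can fail to converge for $C^\infty$ functions; see [1]. The real question therefore concerns analytic $f$.

The earlier results that we know leave this question open. Bouchriti, Pierre and Alaa [4] prove convergence along subsequences for SAV schemes. Recent analyses of SAV optimizers assume the Polyak–Łojasiewicz inequality [16], or a nondegenerate minimizer and a step-size condition [20]. Traoré and Pauwels [19] prove convergence of the AdaGrad iterates for convex $f$.

The answer depends on the *edge of stability* [5], where the learning rate times a Hessian eigenvalue equals $2$. Our contributions are the following.

1. We prove a Łojasiewicz theorem without descent. If the learning rates have positive limits, a single cluster point off the edge forces convergence with finite length (Theorem 3.1).
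2. We prove convergence on the edge at Morse–Bott points and at points of nullity at most two (Theorem 3.2). In particular, bounded SAV, RSAV and AdaGrad iterates for analytic $f$ always converge when $m\le3$.
3. We show that Łojasiewicz's theorem fails for all these algorithms in general (Theorem 4.1 and Corollary 4.3). The objective is a polynomial, and the failure occurs on an open set of starting points and step sizes, so random initialization does not exclude it. This is the main result. It also disproves the unconditional convergence assertions of [21].

Section 2 recalls the algorithms and isolates the property they share. Section 3 contains the convergence analysis. Section 4 constructs the counterexample, and Section 5 concludes.

## 2. The algorithms and finite dissipation

### 2.1. SAV, relaxed SAV and their element-wise versions

Let $f>0$, and partition the coordinates into blocks $I$. Fix a symmetric positive semi-definite matrix $\mathcal L$ that is block diagonal for this partition, and put $P=\Delta t(\mathrm{Id}+\Delta t\mathcal L)^{-1}$. Starting from $r_I^0=\sqrt{f(x^0)}$, compute
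$$\nu_I^n=\frac{\nabla_If(x^n)^TP_I\nabla_If(x^n)}{2f(x^n)},\qquad \tilde r_I^{n+1}=\frac{r_I^n}{1+\nu_I^n},\qquad x_I^{n+1}=x_I^n-\frac{\tilde r_I^{n+1}}{\sqrt{f(x^n)}}P_I\nabla_If(x^n).\tag{2.1}$$
Without relaxation, $r_I^{n+1}=\tilde r_I^{n+1}$. With relaxation parameter $\psi\in(0,1)$, solving the relaxation step of [21] gives
$$r_I^{n+1}=\min\Big\{\sqrt{f(x^{n+1})},\ \Big((\tilde r_I^{n+1})^2+\frac{\psi}{\Delta t}\|x_I^{n+1}-x_I^n\|^2\Big)^{1/2}\Big\}.\tag{2.2}$$
A single block gives SAV and RSAV. Blocks of size one give E-SAV (essentially AEGD) and E-RSAV. We call all of these *SAV-type algorithms*.

AdaGrad with parameter $b>0$ is
$$x_I^{n+1}=x_I^n-h_I^n\nabla_If(x^n),\qquad h_I^n=\Delta t\Big(1+\frac1b\sum_{l\le n}\|\nabla_If(x^l)\|^2\Big)^{-1/2}.\tag{2.3}$$

### 2.2. Finite dissipation

**Definition 2.1.** A sequence $x^{n+1}=x^n-H_n\nabla f(x^n)$, with $H_n$ symmetric positive definite, has *finite dissipation* if
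$$\sum_n\|\nabla f(x^n)\|^2<\infty,\qquad \sum_n\|H_{n+1}-H_n\|<\infty,\qquad H:=\lim_n H_n\succ0 .$$
A cluster point $\bar x$ is *on the edge of stability* if $2$ is an eigenvalue of $H\nabla^2f(\bar x)$.

The steps of such a sequence tend to zero, and all its cluster points are critical.

**Lemma 2.2.** *Let $f\in C^2$, and suppose that the iterates are bounded.*

*(i) For a SAV-type algorithm, each $r_I^n$ is nonincreasing. If all the limits are positive, the iterates have finite dissipation.*

*(ii) The AdaGrad iterates have finite dissipation.*

*Proof.* (i) Since $P\preceq\Delta t\,\mathrm{Id}$, we have $\|x_I^{n+1}-x_I^n\|^2\le2\Delta t\,\nu_I^n(\tilde r_I^{n+1})^2$. Taking $\psi=0$ in the unrelaxed case,
$$\Big(\frac{r_I^{n+1}}{r_I^n}\Big)^2\le\frac{1+2\psi\nu_I^n}{(1+\nu_I^n)^2}\le1-\frac{2(1-\psi)\nu_I^n}{1+2\nu_I^n}.$$
Positive limits therefore force $\sum_n\nu_I^n<\infty$, so the gradients are square summable. Moreover, $f(x^{n+1})-f(x^n)=O(\|\nabla f(x^n)\|^2)$. Hence $\tilde r_I^{n+1}/\sqrt{f(x^n)}$ has bounded variation and a positive limit.

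(ii) This argument is standard; compare [19]. Let $L$ bound the Hessian on the convex hull of the iterates. Then
$$f(x^{n+1})-f(x^n)\le-\sum_Ih_I^n\big(1-\tfrac L2h_I^n\big)\|\nabla_If(x^n)\|^2 .$$
Sum over $n$. A block with square summable gradients contributes a finite amount. For any other block, $h_I^n\to0$ and $\sum_nh_I^n\|\nabla_If(x^n)\|^2=\infty$, so it contributes $-\infty$. Since $f(x^n)$ is bounded, there is no such block. Each $h_I^n$ therefore decreases to a positive limit. ∎

## 3. Convergence analysis for arbitrary step size

In this section $f$ is real analytic.

### 3.1. Convergence off the edge of stability

The original energy need not decrease, so we correct it by a multiple of the squared gradient. A correction of the same size and opposite sign appears in backward error analysis [3].

**Theorem 3.1.** *Let $(x^n)$ have finite dissipation and a cluster point $\bar x$ that is not on the edge of stability. Then $x^n\to\bar x$ and $\sum\|x^{n+1}-x^n\|<\infty$.*

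*Proof.* Put
$$V(x)=f(x)-f(\bar x)-\tfrac14\nabla f(x)^TH\nabla f(x),\qquad A=H^{1/2}\nabla^2f(\bar x)H^{1/2},\qquad\gamma_n=H^{1/2}\nabla f(x^n).$$
For $n$ large and $x^n$ near $\bar x$, Taylor expansion gives
$$f(x^{n+1})-f(x^n)=-\gamma_n^T(\mathrm{Id}-\tfrac12A)\gamma_n+o(\|\gamma_n\|^2),\qquad\gamma_{n+1}=(\mathrm{Id}-A)\gamma_n+o(\|\gamma_n\|).$$
With $V_n=V(x^n)$, it follows that
$$V_{n+1}-V_n=-\|(\mathrm{Id}-\tfrac12A)\gamma_n\|^2+o(\|\gamma_n\|^2).$$
The matrix $\mathrm{Id}-\frac12A$ is invertible by assumption. So there is a ball $U$ around $\bar x$ such that, for large $n$ with $x^n\in U$,
$$V_n-V_{n+1}\ge c\|\gamma_n\|^2,\qquad\|\gamma_{n+1}\|\le C\|\gamma_n\|.\tag{3.1}$$

The Łojasiewicz inequality states that $|f-f(\bar x)|^\theta\le C\|\nabla f\|$ near $\bar x$ for some $\theta\in[\frac12,1)$. After shrinking $U$, we thus have $|V|^\theta\le C\|\nabla f\|$ on the concentric ball of twice the radius. Let $\Psi(s)=\operatorname{sign}(s)|s|^{1-\theta}$. If $\gamma_n=0$, the sequence is constant from then on. Otherwise (3.1) gives
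$$\Psi(V_n)-\Psi(V_{n+1})\ge\frac{(1-\theta)(V_n-V_{n+1})}{\max(|V_n|,|V_{n+1}|)^\theta}\ge c'\|x^{n+1}-x^n\|.$$
Thus, if $N$ is large and $x^N,\dots,x^M\in U$,
$$\sum_{n=N}^M\|x^{n+1}-x^n\|\le C\sup_{n\ge N}\|\gamma_n\|^{(1-\theta)/\theta}.$$
The right side tends to zero as $N\to\infty$. Choose $N$ large with $x^N$ close to $\bar x$. Then the sequence never leaves $U$ and has finite length. ∎

### 3.2. Convergence on the edge of stability

**Theorem 3.2.** *Let $(x^n)$ have finite dissipation and a cluster point $\bar x$, and let $d=\dim\ker\nabla^2f(\bar x)$. Then $x^n\to\bar x$ in each of the following cases:*

*(a) the critical set near $\bar x$ is a manifold of dimension $d$ (the Morse–Bott condition);*

*(b) $d\le2$.*

*Proof.* Suppose first that, in analytic coordinates $(t,y,z)$ centered at $\bar x$,
$$f=f(\bar x)\pm y^k+Q(z).\tag{3.2}$$
Here $Q$ is a nondegenerate quadratic form, $k\ge2$, and the scalar coordinate $y$ may be absent. Then $|y|^{k-1}+\|z\|=O(\|\nabla f\|)$.

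For symmetric $K$ near $H$, use the inner product with matrix $K^{-1}$, in which the gradient operator is $K\nabla$. Define $\Pi(x,K)$ in two steps. Project $x$ to its nearest point on $Z=\{z=0\}$. Then, if $y$ is present, follow the gradient line of $y|_Z$ until $y=0$. The map $\Pi$ is smooth in $(x,K)$, and $\|\Pi(x,K)-x\|=O(|y|+\|z\|)$.

On $Z$, the differential of the projection annihilates each $K\nabla z_j$ and sends $K\nabla y$ to the gradient of $y|_Z$. Hence $D_x\Pi\,K\nabla z_j$ and $D_x\Pi\,K\nabla y$ vanish on $Z$ and are $O(\|z\|)$ nearby. By (3.2), $D_x\Pi\,K\nabla f=O(\|\nabla f\|^2)$. For large $n$ with $x^n$ near $\bar x$, we obtain
$$\|\Pi(x^{n+1},H_{n+1})-\Pi(x^n,H_n)\|\le C\big(\|\nabla f(x^n)\|^2+\|H_{n+1}-H_n\|\big).$$
The right side is summable, and $\|\Pi(x^n,H_n)-x^n\|\to0$ along these indices. So a late iterate close to $\bar x$ is followed only by iterates close to $\bar x$, and $x^n\to\bar x$.

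In general, the analytic splitting lemma [8] gives coordinates in which $f=f(\bar x)+g(t)+Q(z)$, with $t\in\mathbb R^d$ and $g(0)=0$. If $g\equiv0$, which is case (a), then (3.2) holds.

Suppose now that $d\le2$, $g\not\equiv0$, and $x^n\not\to\bar x$. Since the steps tend to zero, there are cluster points $\tilde x\ne\bar x$ arbitrarily near $\bar x$. They are critical, so $d=2$, and $g$ vanishes at them by the Łojasiewicz inequality.

Factor the germ $g$ into powers of distinct irreducible germs. A reduced plane curve has an isolated singularity. So at a nearby $\tilde x$ exactly one factor vanishes, and its differential there is nonzero. Thus $f$ has the form (3.2) around $\tilde x$. This gives $x^n\to\tilde x$, a contradiction. ∎

### 3.3. Consequences for the algorithms

**Corollary 3.3.** *Let $f$ be real analytic and $\Delta t>0$ arbitrary. Consider bounded iterates of SAV, RSAV or AdaGrad, or of an element-wise SAV-type algorithm whose auxiliary variables have positive limits. If they do not converge, then every cluster point is on the edge of stability, violates the Morse–Bott condition, and has Hessian nullity at least three. In particular, they converge if $m\le3$.*

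*Proof.* Lemma 2.2 and Theorems 3.1 and 3.2 cover everything except SAV and RSAV with $r^n\to0$. In that case $H_n$ is a vanishing multiple of $P$, so eventually
$$f(x^n)-f(x^{n+1})\ge c\|\nabla f(x^n)\|\,\|x^{n+1}-x^n\|,$$
and $f(x^{n+1})=f(x^n)$ only if $x^{n+1}=x^n$. For analytic $f$, bounded sequences with these two properties converge [1]. Finally, the Hessian at a point on the edge is nonzero, so its nullity is at most $m-1$. ∎

**Remark 3.4.** The Polyak–Łojasiewicz inequality used in [21] implies the Morse–Bott condition [15], so Corollary 3.3 gives convergence under it for every step size. If $r^n\to0$, we do not claim that the limit is critical.

## 4. Non-convergence at the edge of stability

### 4.1. The polynomial and the main theorem

Write a point of $\mathbb R^{10}$ as $x=(w,\xi,a,u,v,q,y,z)$, with $w,\xi\in\mathbb C\cong\mathbb R^2$, and put $\zeta=\xi\bar w=\zeta^{(1)}+\mathrm i\zeta^{(2)}$. Define
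$$W=\tfrac14(a^2-u^{20})^2,\qquad S=\tfrac12u^{34}\sum_{j=1}^2j\,(u^8\zeta^{(j)}-a)^2,$$
$$s=y+y^2-2v+q+uv^3+a\zeta^{(1)},\qquad R=|\xi|^2+a^2+u^2+v^2+q^2+z^2,$$
and
$$F=\tfrac18(|w|^2-1)^2+W+S+\tfrac12u^{50}q^2-u^{55}\Big(\frac1{55}-\frac{v^3}6\Big)+(1+s)z^2+R^{50}.\tag{4.1}$$
This polynomial is bounded below. Indeed, $S\ge0$, $1+y+y^2>0$ and $|a\zeta^{(1)}z^2|\le|w|R^2$, so the first and last terms of (4.1) dominate all terms that can be negative.

We treat all the algorithms at once. An iteration
$$x_i^{n+1}=x_i^n-h_i^n\,\partial_iF(x^n),\qquad i=1,\dots,10,$$
is *$\beta$-admissible* if there are numbers $k_i^n$, with $k_i^0=\Delta t$, such that
$$|k_i^{n+1}-k_i^n|+|h_i^n-k_i^n|\le\beta\|\nabla F(x^n)\|^2\tag{4.2}$$
whenever $\|x^n\|\le2$, $\|\nabla F(x^n)\|\le1$ and all $k_i^n\in(0,2]$.

**Theorem 4.1.** *There are $\beta>0$ and an open set of pairs $(x^0,\Delta t)$, containing pairs with $\Delta t=1$, from which every $\beta$-admissible iteration has the following properties.*

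1. *$\|x^n\|<2$ and $|k_i^n-1|<0.01$ for all $i$ and $n$.*
2. *The iterates have finite dissipation.*
3. *Their set of cluster points is a circle of critical points at which $\nabla^2F\succeq0$.*

We describe the mechanism before giving the proof. At the edge, $z$ oscillates and pushes the other coordinates with a force of order $z^2$. Finite dissipation makes this force summable, so its direct effect cannot prevent convergence. It has to be amplified.

The oscillation comes in short bursts. Each burst moves $a$ into the other well of the narrow double well $W$. This reverses the target of $\zeta$ in $S$, and $\zeta$ then slides a distance of order $u^2$, although the burst had $\sum z^2$ of order only $u^6$. Successive slides enclose an area of order $u^4$, which rotates $w$. The remaining terms prepare the next burst and keep $u$ comparable to $v$.

Three ingredients are known in other settings. The burst is the self-stabilization of Damian, Nichani and Lee [6]. The long wait between bursts is a delayed loss of stability [14]. The rotation is a geometric phase, as in the motion of deformable bodies [17].

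### 4.2. Analysis of one cycle

Put
$$\rho=z^2,\qquad p=|w|^2-1,\qquad e=k_z(1+s)-1,\qquad\mu=u^3v^3,\qquad X=\frac uv,\qquad E=\frac e\mu .$$
Thus $e$ is the signed distance from the edge. Call a state *armed*, with sign $\sigma=\pm1$, if $u,v>0$ and
$$\begin{gathered}3<X<7,\qquad300<E<360,\qquad\tfrac12u^{70}<\rho<2u^{70},\\ |\zeta-\sigma(1+\mathrm i)u^2|<u^3,\qquad|a-\sigma u^{10}|<u^{11},\qquad|q|<u^7,\qquad|p|<u^{10}.\end{gathered}\tag{4.3}$$
We also require
$$\beta,\ u,\ |y|,\ \max_i|k_i-1|\ \le\ \eta.\tag{4.4}$$
Below, constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero uniformly as $\eta\to0$.

**Lemma 4.2.** *If $\eta$ is small enough, an armed state satisfying (4.4) is followed by another armed state. Let $u,\mu,E$ refer to the first state. Over the cycle between the two states, the bounds (4.5) below hold, and:*

*(i) $\sum\rho=(E/3+o(1))\mu$ and $\sum\|\nabla F\|^2=(4+o(1))\sum\rho$;*

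*(ii) $y$ decreases by $(1+o(1))\sum\rho$;*

*(iii) $\arg w$ increases by $(\frac43+o(1))u^4$.*

*Proof.* Start the cycle at time $0$. Time is written as a subscript on named coordinates, and $\Delta$ denotes the increment in one step. In the estimates, $u,v,\mu,X,E$ without subscripts are the initial values. Note that $\mu\asymp u^6$.

**Step 1: a priori bounds and equations of motion.** Let $C_0=10^4$. We work with $n\le200u^{-51}$ and the bounds
$$\begin{gathered}|u_n-u|\le C_0u^3,\quad|\zeta_n|\le C_0u^2,\quad|a_n|\le C_0u^8,\quad|p_n|\le C_0u^{10},\quad\rho_n\le C_0u^{12},\\ |v_n-v|,\ |y_n-y_0|,\ |q_n|,\ |e_n|,\ \sum_{l<n}\|\nabla F(x^l)\|^2\ \le\ C_0u^6.\end{gathered}\tag{4.5}$$
We argue up to the first time one of these bounds fails. At that time they still hold with $2C_0$, by the one-step estimates below. Steps 2–5 recover each bound with a constant smaller than $C_0$, so none fails during the cycle.

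By (4.2), every $h_i^n$ is $1+o(1)$. Differentiating (4.1) gives
$$\begin{aligned}\partial_yF&=(1+o(1))\rho_n,\\ \partial_vF&=-(2+o(1))\rho_n+(\tfrac12+o(1))u^{55}v^2,\\ \partial_qF&=\rho_n+u_n^{50}q_n+O(u^{99}),\\ \partial_aF&=\rho_n\zeta_n^{(1)}+a_n(a_n^2-u_n^{20})+O(u^{42}),\\ \partial_uF&=O(u^3\rho_n)-10u_n^{19}(a_n^2-u_n^{20})+O(u^{49}).\end{aligned}\tag{4.6}$$
Let $\Gamma=\Gamma^{(1)}+\mathrm i\Gamma^{(2)}$ be the gradient of $S+sz^2$ with respect to $\zeta$. Then
$$\Gamma_n^{(j)}=j\,u_n^{50}\big(\zeta_n^{(j)}-a_nu_n^{-8}\big)+\rho_na_n\mathbf 1_{j=1}=O(u^{50}+u^8\rho_n).$$
We have $\nabla_\xi F=\Gamma w+O(u^{99})$ and $\nabla_wF=\frac12pw+\bar\Gamma\xi$. Consequently,
$$\begin{aligned}|p_{n+1}|&\le\tfrac12|p_n|+O(u^2|\Gamma_n|),\\ \Delta\zeta_n&=-\Gamma_n+o(|\Gamma_n|)+O(u^2|p_n|+u^{99}),\\ \Delta\arg w_n&=-\operatorname{Im}(\bar\Gamma_n\zeta_n)+o(u^2|\Gamma_n|+|p_n|).\end{aligned}\tag{4.7}$$
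Since $\partial_zF=(2(1+s)+O(u^{98}))z$, we have
$$\|\nabla F(x^n)\|^2=(4+o(1))\rho_n+O(p_n^2+u^{48}).\tag{4.8}$$
It also follows that $z_{n+1}=-(1+2e_n+O(u^{12}))z_n$, so
$$\rho_{n+1}=\big(1+4e_n+O(u^{12})\big)\rho_n.\tag{4.9}$$
Finally, $k_z$ changes by $O(\beta u^6)$ in total, and $a\zeta^{(1)}=O(u^{10})$. Hence
$$e_n-e_0=(y_n-y_0)-2(v_n-v)+(q_n-q_0)+v^3(u_n-u)+o(\mu).\tag{4.10}$$

**Step 2: the burst.** Put $n_1=\lfloor u^{-7}\rfloor$, $n_2=\lfloor u^{-21}\rfloor$ and $M_n=\mu^{-1}\sum_{l<n}\rho_l$. By (4.5), $M_n=O(1)$. For $n\le n_2$, summing (4.6) gives
$$y_n-y_0=-\mu M_n+o(\mu),\quad v_n-v=2\mu M_n+o(\mu),\quad q_n=-\mu M_n+o(\mu),\quad u_n-u=O(u^9).$$
Over the same range, (4.7) gives
$$\sum|\Gamma_n|=O(u^{14}),\qquad\sum|p_n|=O(u^{10}),\qquad\zeta_n-\zeta_0=O(u^{12}).\tag{4.11}$$
Apply (4.10), and then sum the increments of $\rho$ in (4.9), using $\Delta M_n=O(u^6)$. We find
$$\frac{e_n}\mu=E-6M_n+o(1),\qquad\frac{\rho_n}{\mu^2}=4EM_n-12M_n^2+o(1).\tag{4.12}$$
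In particular, $M_n\le E/3+o(1)$. The increasing sequence $M_n$ passes through three ranges.

- While $M_n\le E/12$, $\rho$ grows by a factor of at least $1+\mu$ per step. This lasts $O(u^{-6}\log(1/u))$ steps.
- While $E/12\le M_n\le E/4$, we have $\rho_n\ge(E^2/4+o(1))\mu^2$. This lasts $O(u^{-6})$ steps.
- Afterwards, $\rho$ is multiplied by at most $1-\mu$ per step.

Therefore, for $n_1\le n\le n_2$,
$$\rho_n\le u^{71},\qquad M_n=\frac E3+o(1),\qquad\frac{e_n}\mu=-E+o(1),\qquad\frac{q_n}\mu=-\frac E3+o(1).\tag{4.13}$$
Let $n_3$ be the first time after $n_2$ with $\rho_n\ge u^{70}$. The remaining estimates are for $n\le n_3$. Step 5 shows that $n_3<200u^{-51}$.

**Step 3: the change of well.** For $n\le n_1$, (4.6) gives $a_n=-\sigma\mu u^2M_n+o(u^8)$. Put
$$b_n=-\sigma a_n,\qquad\delta_n=u_n^{10},\qquad\alpha_n=b_n-\delta_n.$$
Then $\alpha_{n_1}$ is positive and of order $u^8$. For $n\ge n_1$ we have $\Delta u_n=O(u^{35})$, so $\Delta\delta_n=O(u^{44})$ and
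$$\alpha_{n+1}=\big(1-h_a^nb_n(b_n+\delta_n)\big)\alpha_n+O(u^{42}).$$
As long as $b_n\ge\delta_n/2$, the factor lies in $[0,1-u^{20}/2]$. Induction gives
$$-O(u^{22})\le\alpha_n\le\alpha_{n_1}(1-u^{20}/2)^{n-n_1}+O(u^{22}),$$
which also preserves $b_n\ge\delta_n/2$. Together with (4.6) and (4.7), this yields, for $n\ge n_2$,
$$\begin{gathered}a_n=-\sigma u_n^{10}+O(u^{22}),\qquad p_n=O(u^{52}),\\ \Delta a_n=O(u^{42}),\qquad\Delta u_n=O(u^{49}),\qquad\|\nabla F(x^n)\|^2=O(u^{70}).\end{gathered}\tag{4.14}$$

**Step 4: the slide.** For $n\ge n_2$, introduce
$$t=u^{50}(n-n_2),\qquad T=ut,\qquad Y_n=-\sigma u^{-2}\zeta_n-(1+\mathrm i).$$
Then $Y_{n_2}=-2(1+\mathrm i)+o(1)$. Since $u_n=u(1+O(u^2))$, (4.7) and (4.14) give
$$\begin{aligned}\Gamma_n&=-\sigma u^{52}\big(Y_n^{(1)}+2\mathrm iY_n^{(2)}+O(u^2)\big),\\ \Delta Y_n&=-u^{50}\big(Y_n^{(1)}+2\mathrm iY_n^{(2)}+o(|Y_n|)+O(u^2)\big).\end{aligned}\tag{4.15}$$
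Hence $|Y_n|\le3\exp(-t/2)+O(u^2)$.

Let $Y(t)$ have components $Y^{(j)}(t)=-2\exp(-jt)$. The error $D_n=|Y_n-Y(t)|$ satisfies
$$D_{n+1}\le(1-u^{50})D_n+u^{50}\big(o(1)\exp(-t/2)+O(u^2)\big).$$
Summing this inequality and using $t=O(1/u)$ gives
$$u^{50}\sum D_n=o(1).\tag{4.16}$$

To follow $u_n$, use the operator $\mathcal D=u\partial_u+10a\partial_a$. It satisfies $\mathcal DW=40W$ and $\mathcal D(au^{-8})=2au^{-8}$. By (4.14), $W=O(u^{64})$, so
$$\mathcal DF(x^n)=u^{54}\sum_{j=1}^2j\big(25(Y_n^{(j)})^2-2Y_n^{(j)}\big)-(1+o(1))u^{55}.$$
The iteration gives the exact identity
$$\Delta u_n=-\frac{h_u^n}{u_n}\mathcal DF(x^n)-10c_na_n\Delta a_n,\qquad c_n=\frac{h_u^n}{u_nh_a^n}.$$
The last term has a negligible sum. Indeed, (4.2) and (4.14) give $c_n=O(u^{-1})$ and $\sum|\Delta c_n|=O(u^{-4})$. Writing $2a_n\Delta a_n=\Delta(a_n^2)-(\Delta a_n)^2$ and summing by parts shows that all partial sums of $c_na_n\Delta a_n$ are $O(u^{16})$.

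Using (4.16), we obtain
$$u_n-u=u^3\big(T-G(t)+o(1)\big),\tag{4.17}$$
where
$$G(t)=\sum_{j=1}^2\int_0^tj\big(100\exp(-2j\tau)+4\exp(-j\tau)\big)\,d\tau .$$
The function $G$ increases from $0$ to $108$.

**Step 5: the return to the edge.** For $n\ge n_2$, (4.6) gives
$$y_n-y_{n_2}=o(\mu),\qquad v_n-v_{n_2}=-\tfrac12\mu XT+o(\mu),\qquad q_n=-\tfrac13E\mu\exp(-t)+o(\mu),$$
as well as $q_n=O(\mu\exp(-t/2)+u^{20})$. By (4.10), (4.13) and (4.17),
$$\frac{e_n}\mu=-\frac{2E}3-\frac E3\exp(-t)-G(t)+(1+X)T+o(1).\tag{4.18}$$
Put $E'=\frac23E+108\in(308,348)$. For $T\le1$, (4.18) shows that $\rho_n$ decreases. Also, (4.9) gives $\log(\rho_{n_2}/u^{70})=O(u^{-15})$, which is $o(\mu u^{-51})$. Taking logarithms in (4.9) and summing, we find
$$\log\frac{\rho_n}{u^{70}}=4\mu u^{-51}\Big(-E'T+\frac{1+X}2T^2+o(1)\Big).$$
So $n_3$ is reached at
$$T=\frac{2E'}{1+X}+o(1)<175.$$
At that time, (4.17) and (4.18) give
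$$\frac{e_{n_3}}\mu=E'+o(1),\qquad X_{n_3}-X=\frac{u^3}v\Big(\frac{2E'}{1+X}-108+o(1)\Big).$$
The last bracket is positive if $X\le4$ and negative if $X\ge6$. The change in $X$ is $O(u^2)$ in every case. Hence $3<X_{n_3}<7$ and $300<E_{n_3}<360$.

At the same time,
$$\rho_{n_3}=(1+o(1))u^{70},\qquad\zeta_{n_3}=-\sigma(1+\mathrm i)u^2+O(u^4),\qquad q_{n_3}=O(u^{20}).$$
With (4.14), these estimates show that the new state is armed, with sign $-\sigma$.

**Step 6: the totals.** Statements (i) and (ii) follow from (4.6), (4.8), (4.11), (4.13) and (4.14).

For (iii), the times before $n_2$ contribute $o(u^4)$ by (4.11). Over the remaining times, $\sum|\Gamma_n|=O(u^2)$, and therefore $\sum|p_n|=O(u^4)$ by (4.7). By (4.15),
$$-\operatorname{Im}(\bar\Gamma_n\zeta_n)=u^{54}\big(2Y_n^{(2)}-Y_n^{(1)}+Y_n^{(1)}Y_n^{(2)}+O(u^2)\big),$$
whatever the sign $\sigma$. By (4.7) and (4.16), the increase of $\arg w$ is
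$$u^4\int_0^\infty\big(-4\exp(-2t)+2\exp(-t)+4\exp(-3t)\big)\,dt+o(u^4)=\Big(\frac43+o(1)\Big)u^4 .$$
This completes the proof. ∎

### 4.3. Proof of Theorem 4.1

Fix $\eta<0.01$ small enough for Lemma 4.2 and for the estimates below, and let $\beta=\eta$. Consider the armed initial pairs $(x^0,\Delta t)$ with $v,|y|,|\Delta t-1|<\eta/20$. They form an open set.

This set contains pairs with $\Delta t=1$. Take $v$ small and
$$u=5v,\qquad w=1,\qquad\xi=(1+\mathrm i)u^2,\qquad a=u^{10},\qquad q=0,\qquad z=u^{35}.$$
Then choose $y=2v+O(v^2)$ so that $E=324$.

We first check that (4.4) persists. Let $J=k_z(1+y+y^2)$. At an armed state, $e=O(u^6)$, so
$$J-1=(2+o(1))v>0.$$
By (4.2) and Lemma 4.2(i)–(ii), $J$ decreases by $(1+o(1))\sum\rho$ in each cycle. Hence, after any number of completed cycles,
$$v\le(1+o(1))v_0,\qquad\sum\rho\le3v_0,\qquad\sum\|\nabla F\|^2\le13v_0,$$
where the sums run over all those cycles. It follows that $u\le8v_0$, $|y-y_0|\le4v_0$ and $|k_i-\Delta t|\le13\beta v_0$. Thus (4.4) holds at every armed state, and there are infinitely many cycles. These bounds, with (4.2) and (4.5), prove properties 1 and 2.

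Let $u_{[l]}$ and $v_{[l]}$ be the values at the start of cycle $l$. By Lemma 4.2(i), $\sum_lu_{[l]}^6<\infty$. So $u_{[l]}\to0$ and $v_{[l]}\to0$. On the other hand, (4.5) gives
$$|\log v_{[l+1]}-\log v_{[l]}|=O(u_{[l]}^5).$$
Therefore $\sum_lu_{[l]}^5=\infty$, and so $\sum_lu_{[l]}^4=\infty$. By Lemma 4.2(iii), $\arg w$ tends to infinity along the armed times.

The increments of $\arg w$ tend to zero, and $y$ decreases to a limit $y_*$. By (4.5), $|w|\to1$ and all other coordinates tend to zero. The cluster set is therefore the circle
$$\{|w|=1,\ y=y_*,\ \xi=0,\ a=u=v=q=z=0\}.$$
On it, $\nabla F=0$, and the nonzero eigenvalues of $\nabla^2F$ are $1$ and $2(1+y_*+y_*^2)$. This proves property 3. ∎

### 4.4. Application to the algorithms

**Corollary 4.3.** *Fix any $\Delta t>0$ and any partition of the coordinates of $\mathbb R^{10}$. Take a SAV-type algorithm with $\mathcal L=0$, AdaGrad with any $b>0$, or gradient descent. There are a positive polynomial $f$ and a nonempty open set of starting points from which the iterates are bounded, have finite dissipation, and accumulate on a whole circle.*

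*Proof.* For a SAV-type algorithm, take $f=(\Lambda+F)/\Delta t$ with $\Lambda$ large. The iterates are those for $\Lambda+F$ with step size $1$, so assume $\Delta t=1$. For $i\in I$, put
$$k_i^n=\frac{r_I^n}{\sqrt{f(x^n)}},\qquad h_i^n=\frac{k_i^n}{1+\nu_I^n}.$$
In the range where (4.2) is required, both $\nu_I^n$ and $f(x^{n+1})/f(x^n)-1$ are $O(\|\nabla F(x^n)\|^2/\Lambda)$. Moreover,
$$\min\Big\{\frac1{1+\nu_I^n},\ \sqrt{\frac{f(x^{n+1})}{f(x^n)}}\Big\}\le\frac{r_I^{n+1}}{r_I^n}\le1,$$
where in the relaxed case we used $r_I^n\le\sqrt{f(x^n)}$. So (4.2) holds with $\beta=O(1/\Lambda)$.

For gradient descent, take the same $f$ and $k_i^n=h_i^n=1$.

For AdaGrad, take $f(x)=\ell^2(\Lambda+F(x/\ell))/\Delta t$. In the variable $x/\ell$, the learning rates are $h_i^n=k_i^{n+1}$, where
$$k_i^n=\Big(1+\frac{\ell^2}{b\,\Delta t^2}\sum_{l<n}\|\nabla_IF(x^l/\ell)\|^2\Big)^{-1/2}.$$
Thus (4.2) holds for small $\ell$. Theorem 4.1 applies in each case. ∎

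**Remark 4.4.** Multiplying $F$ by a smooth cutoff equal to one on $\|x\|\le4$ leaves these orbits unchanged and makes $f$ globally $L$-smooth. The first assertions of Theorems 3.2 and 3.3 in [21] therefore fail, even when $f$ is a polynomial on a ball containing the orbit.

The adaptive algorithm AE-RSAV of [21], with its default threshold $0.1$, behaves in the same way. Its indicator, the mean of $r_i^n/\sqrt{f(x^n)}$, stays within $0.01$ of one, so the step size is never adjusted.

## 5. Conclusions

Unconditional dissipation of a modified energy does not preserve Łojasiewicz's convergence theorem. It can fail for a polynomial objective and an open set of starting points, even though the gradients are square summable and the modified energy stays close to the original one. For sequences of finite dissipation, failure is confined to degenerate critical points on the edge of stability. Everywhere else, convergence needs no restriction on the step size.

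Three questions remain open here. The cluster points in our example are second-order stationary but are not local minimizers, and we do not know whether a similar example exists at local minimizers. The least dimension of a finite-dissipation counterexample lies between four and ten. Finally, Corollary 3.3 does not cover element-wise algorithms in which some auxiliary variable tends to zero.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[3] D. G. T. Barrett and B. Dherin, *Implicit gradient regularization*, ICLR, 2021.

[4] A. Bouchriti, M. Pierre, and N. E. Alaa, *Remarks on the asymptotic behavior of scalar auxiliary variable (SAV) schemes for gradient-like flows*, J. Appl. Anal. Comput., 10 (2020), pp. 2198–2219.

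[5] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar, *Gradient descent on neural networks typically occurs at the edge of stability*, ICLR, 2021.

[6] A. Damian, E. Nichani, and J. D. Lee, *Self-stabilization: The implicit bias of gradient descent at the edge of stability*, ICLR, 2023.

[7] J. Duchi, E. Hazan, and Y. Singer, *Adaptive subgradient methods for online learning and stochastic optimization*, J. Mach. Learn. Res., 12 (2011), pp. 2121–2159.

[8] P. M. N. Feehan, *On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half*, Calc. Var. Partial Differential Equations, 59 (2020).

[9] M. Jiang, Z. Zhang, and J. Zhao, *Improving the accuracy and consistency of the scalar auxiliary variable (SAV) method with relaxation*, J. Comput. Phys., 456 (2022), 110954.

[10] H. Liu and X. Tian, *AEGD: Adaptive gradient descent with energy*, arXiv:2010.05109, 2020.

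[11] X. Liu, J. Shen, and X. Zhang, *An efficient and robust SAV based algorithm for discrete gradient systems arising from optimizations*, arXiv:2301.02942, 2023.

[12] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Università di Bologna, 1984, pp. 115–117.

[13] B. Merlet and M. Pierre, *Convergence to equilibrium for the backward Euler scheme and applications*, Commun. Pure Appl. Anal., 9 (2010), pp. 685–702.

[14] A. I. Neishtadt, *Persistence of stability loss for dynamical bifurcations I*, Differential Equations, 23 (1987), pp. 1385–1391.

[15] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096, 2023.

[16] R. Sagawa, D. Furihata, and Y. Miyatake, *Accelerating SAV-based optimization via randomized low-rank Hessian approximation*, arXiv:2606.10562, 2026.

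[17] A. Shapere and F. Wilczek, *Gauge kinematics of deformable bodies*, Amer. J. Phys., 57 (1989), pp. 514–518.

[18] J. Shen, J. Xu, and J. Yang, *The scalar auxiliary variable (SAV) approach for gradient flows*, J. Comput. Phys., 353 (2018), pp. 407–416.

[19] C. Traoré and E. Pauwels, *Sequential convergence of AdaGrad algorithm for smooth convex optimization*, Oper. Res. Lett., 49 (2021), pp. 452–458.

[20] J. Zhang, S. Zhang, and G. Lin, *A pullback-corrected scalar auxiliary variable optimizer with momentum and adaptive mobility*, arXiv:2609.13569, 2026.

[21] S. Zhang, J. Zhang, J. Shen, and G. Lin, *An element-wise RSAV algorithm for unconstrained optimization problems*, arXiv:2309.04013, 2023.
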